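# Gaussian Regularity and Entropic Selection for Log-Concave Measures in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a log-concave probability measure on a separable Banach space vanishes on every Gaussian null set, unless it is concentrated on a closed hyperplane. This is an infinite-dimensional form of Borell's absolute continuity theorem. For every such measure it yields Rademacher's theorem, and Brenier's theorem for strictly convex costs that are bounded on bounded sets, whenever the optimal cost is finite. The result cannot be obtained by comparison with a Gaussian: we construct a log-concave measure on a Hilbert space that is singular to all its nonzero translates and to every Gaussian measure. We then study quadratic Entropic Optimal Transport (EOT) on a separable Hilbert space, from a possibly degenerate log-concave source to any target with a finite second moment. We describe all optimal plans and show that EOT selects the conditionally independent one, which is never a Monge plan when the optimum is not unique. Finally, for targets with an exponential moment, we prove a dimension-free stability bound for the optimal map in a covariance-weighted $L^1$ norm. Its modulus depends on the source only through its covariance spectrum.

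## 1. Introduction

Optimal Transport (OT) on $\mathbb R^d$ rests on Lebesgue measure: an absolutely continuous source has a unique optimal map to every target. On a Hilbert space, the standard substitute for absolute continuity is *Gaussian regularity*, meaning that the source vanishes on every set that is null for all non-degenerate Gaussian measures [2, §6.2]. This hypothesis underlies the estimation of transport maps for functional data [24] and enters the recent Brenier theorems for random measures [5, 23]. It is usually verified by exhibiting a density with respect to a Gaussian measure or a product measure on a Hilbert cube.

For Gaussian marginals, much more is known. Yun and Zemel [27] described all optimal Gaussian couplings, with no assumption on the null spaces of the covariances, and showed that a Monge solution exists in at least one direction. Yun [26] proved that EOT selects the most diffusive optimal coupling, and that the spectrum of the covariances controls the entropic bias. These arguments use operator identities that have no counterpart for other laws. We show that the underlying geometry requires only **log-concavity**. This class contains all Gaussian measures, their restrictions to convex sets, Gibbs measures with convex interaction, series with independent uniform or Laplace coefficients, and all weak limits of these.

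**Gaussian Regularity.** Borell [9] proved that a log-concave measure on $\mathbb R^d$ is absolutely continuous unless it lies in a hyperplane. Our main result, Theorem 3.2, extends this to every separable Banach space:
$$
\mu\ \text{log-concave and not carried by a closed hyperplane}\quad\Longrightarrow\quad \mu(N)=0\ \text{ for every Gaussian null set } N .
$$
Rademacher's and Brenier's theorems follow (Corollary 3.3). To our knowledge, these statements are new for general log-concave measures. The closest earlier result is the closability of the gradient Dirichlet form of a log-concave measure on a Hilbert space, due to Ambrosio, Savaré and Zambotti [3].

The proof starts from McCann's Jacobian inequality [20], used for several targets at once, as for generalized geodesics and barycenters [2, 1]. Gigli [16] and Cavalletti and Huesmann [12] obtained optimal maps by contracting a set towards a target while controlling its mass. We contract towards infinitely many targets simultaneously. This sweeps out a random Hilbert cube whose average law is almost exactly $\mu$.

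**Singular Translates.** The cube has to be random. Theorem 3.4 constructs a non-degenerate log-concave measure that is singular to each of its nonzero translates. Hence no integration by parts in a fixed direction is available, and no Gaussian density exists. Whether a log-concave measure must have a direction of continuity is a question that we know from the theory of differentiable measures [7]. We are not aware of an earlier counterexample.

**Entropic Selection.** Let $\mu$ be centered and log-concave on a Hilbert space, with covariance $\mathbf A$, and let $\mathbf P$ be the projection onto $\overline{\mathcal R(\mathbf A)}$. For any target $\nu$ with a finite second moment, the optimal couplings are those satisfying $\mathbf PY=T(X)$, for a single map $T$. Theorem 3.5 shows that the EOT couplings converge in $\mathcal W_2$ to the optimal coupling under which $X$ and $Y$ are independent given $\mathbf PY$. If $\nu$ is also log-concave, a Monge solution exists in at least one direction. The Gaussian picture of [26, 27] therefore survives, with one change: conditional laws replace the Schur complement.

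**Dimension-Free Stability.** Quantitative stability of optimal maps [14, 17, 21] and rates for entropic plans [19] have been developed in $\mathbb R^d$, with constants depending on $d$. Normalize the marginals so that $\operatorname{tr}\mathbf A=1$ and $\int e^{\|y\|}\,\mathrm d\nu\le2$. Theorem 3.6 states that every coupling whose cost is within $2\eta$ of the optimum, $0<\eta\le1$, satisfies
$$
\mathbb E\,\|\mathbf A^{1/2}(Y-T(X))\|\le C\log(e/\eta)\,\sqrt{\eta\log\det(\mathbf I+\mathbf A/\eta)},
$$
with $C$ universal. The quantity under the square root is comparable to the Gaussian entropic bias $\operatorname{tr}g_\eta(\mathbf A)$ of [26]. Polynomial spectral decay then gives polynomial rates, although we do not claim that their exponents are optimal.

## 2. Preliminaries

### 2.1. Notations

Throughout, $E\ne\{0\}$ is a separable real Banach space and $\mathcal H$ is a separable real Hilbert space. Measures are Borel, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The letters $c,C$ denote positive universal constants unless stated otherwise. We often use the fact that an inequality $m_n\le M\mu$ between measures passes to weak limits.

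A probability measure $\mu$ on $E$ is **log-concave** if
$$
\mu\big((1-t)K_0+tK_1\big)\ge\mu(K_0)^{1-t}\mu(K_1)^t
$$
for all compact $K_0,K_1$ and $t\in(0,1)$. It is **non-degenerate** if it is not carried by a closed affine hyperplane. Equivalently, the differences of points of its support span a dense subspace. Every measure is non-degenerate on the closed affine hull of its support.

We use the following facts from [8, 9, 18].

1. Log-concavity is preserved by continuous affine maps and weak limits.
2. In finite dimensions, a log-concave measure has a density $e^{-V}$ on the affine hull of its support, with $V$ convex.
3. A log-concave vector satisfies $(\mathbb E\|X\|^r)^{1/r}\le Cr\,\mathbb E\|X\|$ for $r\ge1$.
4. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$.

For $\mu,\nu$ on $\mathcal H$ with finite second moments and $\varepsilon>0$, the EOT coupling $\pi_\varepsilon$ is the unique minimizer of
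$$
\int\|x-y\|^2\,\mathrm d\pi+2\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),\qquad \pi\in\Pi(\mu,\nu).
$$
For a covariance operator $\mathbf A$ with eigenvalues $a_1\ge a_2\ge\cdots$, we set
$$
\omega_{\mathbf A}(u):=u\log\det(\mathbf I+\mathbf A/u)=\sum_k u\log(1+a_k/u),\qquad u>0.
$$
Then $\omega_{\mathbf A}\le\operatorname{tr}\mathbf A$, and $\omega_{\mathbf A}(u)\to0$ as $u\downarrow0$ by dominated convergence.

### 2.2. Review of Null Sets and Monotone Maps

**Definition 2.1 (Null Sets).** A Borel set $N\subset E$ is **Gaussian null** if every non-degenerate Gaussian measure vanishes on it. It is **Aronszajn null** if, for every sequence $(v_j)$ of nonzero vectors with dense span, $N$ is a union of Borel sets $N_j$ such that $N_j$ meets each line parallel to $v_j$ in a set of length zero.

**Definition 2.2 (Cube Measure).** Let $x\in E$, and let $(v_j)$ have dense span with $\sum_j\|v_j\|<\infty$. The law of $x+\sum_jU_jv_j$, where the $U_j$ are independent and uniform on $[0,1]$, is called a **cube measure**.

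**Theorem 2.1 (Csörnyei [13]).** *A Borel subset of $E$ is Gaussian null if and only if it is Aronszajn null.*

Consequently, cube measures vanish on Gaussian null sets: discard the zero vectors among the $v_j$, and treat $N_j$ by integrating first in $U_j$.

**Theorem 2.2 ([4, 22]; see [6, Ch. 6]).** *A locally Lipschitz map from an open subset of $E$ into a Banach space with the Radon–Nikodym property is Gâteaux differentiable outside a Gaussian null set.*

**Theorem 2.3 (Brenier, McCann [20]).** *Let $f_0,f_1$ be probability densities on $\mathbb R^n$ with finite second moments. Their quadratic optimal plan is unique and is induced by the gradient of a convex function $\varphi$. The Alexandrov Hessian satisfies $f_0=f_1(\nabla\varphi)\det D^2\varphi$ almost everywhere on $\{f_0>0\}$. Moreover, every convex function $\varphi$ on an open convex set $\Omega$ satisfies*
$$
\int_\Omega F(\nabla\varphi)\det D^2\varphi\,\mathrm dx\le\int_{\mathbb R^n}F\,\mathrm dx\qquad\text{for all Borel }F\ge0.\tag{1}
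$$

## 3. Log-Concave OT and EOT

### 3.1. Gaussian Regularity

In infinite dimensions, contracting $\mu$ towards a point typically produces a singular measure. Contracting it towards a set of positive mass does not, provided the coupling is chosen correctly. The next proposition does this for countably many targets at once.

**Proposition 3.1 (Simultaneous Interpolation).** *Let $\mu$ be log-concave on $E$, and let $\mu_j\le M_j\mu$, $j\ge1$, be probability measures. There exist random vectors $X_0\sim\mu$ and $X_j\sim\mu_j$ on a common probability space such that*
$$
\operatorname{Law}\Big(X_0+\sum_{j\ge1}t_j(X_j-X_0)\Big)\le\Big(\prod_{j\ge1}M_j^{t_j}\Big)\mu\tag{2}
$$
*for every finitely supported sequence $t_j\ge0$ with $\sum_jt_j\le1$.*

*Proof.* Write $t_0=1-\sum_{j\ge1}t_j$ and $M_t=\prod_{j\ge1}M_j^{t_j}$.

**Step 1: Finite Dimensions.** The Dirac case is trivial. Otherwise, restrict to the affine hull of the support and fix any Euclidean structure there. Then $\mu=e^{-V}\mathrm dx$ with $V$ convex. Let $T_j=\nabla\varphi_j$ be the optimal map from $\mu$ to $\mu_j$, let $T_0$ be the identity, and put $X_j=T_j(X_0)$. With $M_0=1$, Theorem 2.3 gives
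$$
e^{-V(x)}\le M_j\,e^{-V(T_jx)}\det DT_j(x),\qquad j\ge0,
$$
for $\mu$-almost every $x$. The map $S=\sum_{j\ge0}t_jT_j$ is the gradient of a convex function on the interior of the support. Since $V$ is convex and $\log\det$ is concave on positive definite matrices,
$$
e^{-V(x)}\le M_t\,e^{-V(Sx)}\det DS(x).
$$
Multiply by $g(Sx)$, where $g\ge0$ is Borel, integrate, and apply (1). This gives $\int g\circ S\,\mathrm d\mu\le M_t\int g\,\mathrm d\mu$, which is (2).

**Step 2: Passage to the Limit.** Choose a sequence $(\ell_k)$ in $E^*$ that separates points, and let $L_n=(\ell_1,\dots,\ell_n)$. The image of $\mu$ under $L_n$ is log-concave, and the images of the $\mu_j$ satisfy the same dominations. Apply Step 1 to these images. Lift the $j$-th vector to $E$ using the conditional law of $\mu_j$ given $L_n$, where $\mu_0=\mu$.

This yields laws $\Theta_n$ on $E^{\mathbb N_0}$ with marginals $(\mu_j)_{j\ge0}$. They are tight because their marginals are fixed. Let $(X_j)$ have the law of a weak cluster point.

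If $g=\tilde g\circ L_m$ with $\tilde g\ge0$ bounded and continuous, then
$$
\mathbb E\,g\Big(\sum_{j\ge0}t_jX_j\Big)\le M_t\int g\,\mathrm d\mu
$$
holds under $\Theta_n$ for every $n\ge m$, hence also in the limit. Thus (2) holds on each $\sigma(L_m)$. These $\sigma$-algebras increase and generate the Borel sets, so the monotone class theorem completes the proof. $\square$

**Theorem 3.2 (Borell's Theorem in Infinite Dimensions).** *Let $\mu$ be a non-degenerate log-concave measure on $E$. For every $\delta>0$, there is a mixture $\tilde\mu$ of cube measures with $\tilde\mu\le e^\delta\mu$. Consequently, $\mu$ vanishes on every Gaussian null set.*

*Proof.* Let $(B_j)_{j\ge1}$ enumerate the open balls with radii $1/n$, $n\ge1$, and centers in a countable dense subset of $\operatorname{supp}\mu$. Each ball has positive mass. Apply Proposition 3.1 with
$$
\mu_j=\mu(\,\cdot\mid B_j),\qquad M_j=1/\mu(B_j).
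$$
Almost surely, $X_j\in B_j$ for all $j$, so the closure of $\{X_j\}$ contains $\operatorname{supp}\mu$. The closed span of the vectors $X_j-X_0$ therefore contains all differences of points of the support. By non-degeneracy, it is $E$.

Choose $\tau_j>0$ so small that
$$
\sum_j\tau_j\le1,\qquad\sum_j\tau_j\log M_j\le\delta,\qquad\sum_j\tau_j\sup_{x\in B_j}\|x\|<\infty .
$$
Let $(U_j)$ be independent uniform variables on $[0,1]$, independent of $(X_j)$, and define
$$
W=X_0+\sum_{j\ge1}U_j\,\tau_j(X_j-X_0),\qquad\tilde\mu=\operatorname{Law}(W).
$$
The series converges absolutely. We now condition in two ways.

Given $(X_j)$, the law of $W$ is a cube measure. Hence $\tilde\mu$ is a mixture of cube measures.

Given $(U_j)$, inequality (2) bounds the law of every partial sum by $e^\delta\mu$. The bound passes to the limit, and averaging over $(U_j)$ gives $\tilde\mu\le e^\delta\mu$.

If $N$ is Gaussian null, then $\tilde\mu(N)=0$, so
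$$
1=\tilde\mu(E\setminus N)\le e^\delta\mu(E\setminus N).
$$
Letting $\delta\downarrow0$ yields $\mu(N)=0$. $\square$

**Corollary 3.3 (Rademacher and Brenier).** *Let $\mu$ be a non-degenerate log-concave measure on $E$.*

1. *Every locally Lipschitz map from $E$ into a Banach space with the Radon–Nikodym property is Gâteaux differentiable $\mu$-almost everywhere.*
2. *Let $k:E\to[0,\infty)$ be strictly convex and bounded on bounded sets. Let $\nu$ be a probability measure for which the optimal value of $\int k(x-y)\,\mathrm d\pi$ over $\Pi(\mu,\nu)$ is finite. Then the optimal plan is unique and is induced by a map.*

*Proof.* The first claim combines Theorems 2.2 and 3.2. For the second, we follow the argument of [15] and [2, Theorem 6.2.10].

The function $k$ is Lipschitz on bounded sets. By [25, Theorems 4.1 and 5.10], optimal plans exist, and there are functions $\varphi,\psi:E\to[-\infty,\infty)$ with $\varphi(x)+\psi(y)\le k(x-y)$, such that equality holds on a Borel set $\Gamma$ carrying every optimal plan. For integers $R$, put
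$$
\varphi_R(x)=\inf_{\|y\|\le R}\{k(x-y)-\psi(y)\}.
$$
If $(x,y)\in\Gamma$ and $\|y\|\le R$, then $\varphi_R(x)=k(x-y)-\psi(y)$. For large $R$, the function $\varphi_R$ is thus finite at some point. It is an infimum of functions that are uniformly Lipschitz on bounded sets, so it is finite everywhere and locally Lipschitz.

For $\mu$-almost every $x$, all these $\varphi_R$ are Gâteaux differentiable at $x$. Fix such an $x$, and let $(x,y)\in\Gamma$ with $\|y\|\le R$. The convex function $k(\cdot-y)-\psi(y)$ touches $\varphi_R$ from above at $x$, so $D\varphi_R(x)\in\partial k(x-y)$. A strictly convex function has disjoint subdifferentials at distinct points. Hence at most one $y$ satisfies $(x,y)\in\Gamma$, and all optimal plans are carried by the same graph. $\square$

### 3.2. Singular Translates

One might expect Theorem 3.2 to come from a density with respect to a fixed reference measure. The next construction excludes Gaussian references, and more generally any argument based on translations in a fixed direction. It repeatedly writes an existing coordinate as a multiple of the sum of many new bounded ones. This barely changes the old marginal, but makes that coordinate hard to translate.

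**Theorem 3.4.** *There exist a separable Hilbert space $\mathcal H\neq\{0\}$, a compact convex set $K\subset\mathcal H$, and a non-degenerate log-concave measure $\mu$ such that*
$$
\mu(K)=1,\qquad\mu(K-h)=0\quad\text{for every }h\ne0 .
$$
*In particular, $\mu$ is singular to each of its nonzero translates and to every Gaussian measure.*

*Proof.* **Step 1: The Convex Set.** Let $p_N$ be the density of a sum of $N$ independent uniform variables on $[-1,1]$. It is maximal at $0$. By the local central limit theorem, we can choose increasing integers $N_n\ge2$ such that, with $b_n=N_n^{1/4}$,
$$
p_{N_n}(0)\ge\frac{c}{\sqrt{N_n}},\qquad w_n(s):=\frac{p_{N_n}(b_ns)}{p_{N_n}(0)}\in[1-2^{-n},1]\quad\text{for }|s|\le1 .
$$
Split the positive integers into consecutive blocks $I_n$ of size $N_n$. Choose $i(n)\in\{0,\dots,n-1\}$ so that every non-negative integer occurs infinitely often. The index $i(n)$ precedes the block $I_n$. Define
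$$
K=\Big\{x\in[-1,1]^{\mathbb N_0}:\ \sum_{j\in I_n}x_j=b_nx_{i(n)}\ \text{ for all }n\ge1\Big\}.
$$
We regard $K$ as a compact convex subset of $\ell^2$ through $x\mapsto(2^{-j}x_j)_j$, but keep the unscaled coordinates.

**Step 2: The Measure.** Define a law $\mu^*$ on $K$ sequentially. The coordinate $x_0$ is uniform on $[-1,1]$. Given the preceding coordinates, the block $I_n$ is uniform on the slice
$$
\Big\{u\in[-1,1]^{I_n}:\sum_ju_j=b_nx_{i(n)}\Big\}.
$$
We measure volume on this slice by deleting one coordinate. Its volume is then $2^{N_n}p_{N_n}(b_nx_{i(n)})$, which is proportional to $w_n(x_{i(n)})$.

Under the probability measure proportional to $\prod_{m\le n}w_m(x_{i(m)})\,\mu^*$, the coordinates in $\{0\}\cup I_1\cup\dots\cup I_n$ are therefore uniform on the polytope defined by the first $n$ constraints. These products converge uniformly to a function bounded below by a positive constant. Let $\mu$ be proportional to
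$$
\prod_{m\ge1}w_m(x_{i(m)})\,\mu^* .
$$
Then $\mu$ is the weak limit of the uniform measures on the polytopes, with the remaining coordinates set to zero. Hence $\mu$ is log-concave. It is also symmetric, is not a Dirac mass, and is equivalent to $\mu^*$.

**Step 3: Translations.** Suppose that $h_i\ne0$ and that $K\cap(K-h)$ is nonempty. Then $|h_j|\le2$ for all $j$. Whenever $i(n)=i$, we also have $\sum_{j\in I_n}h_j=b_nh_i$, and so
$$
\sum_{j\in I_n}|h_j|\ge b_n|h_i| .
$$
If $x$ and $x+h$ both belong to $K$, then $x_j$ lies in a fixed interval of length $2-|h_j|\le2e^{-|h_j|/2}$. The corresponding part of the $n$-th slice has volume at most $2^{N_n-1}e^{1-b_n|h_i|/2}$. Dividing by the volume of the slice gives
$$
\mu^*(K-h)\le C\sqrt{N_n}\,\exp\big(-N_n^{1/4}|h_i|/2\big).
$$
This holds for infinitely many $n$, so $\mu(K-h)=0$. Take $\mathcal H$ to be the closed span of $\operatorname{supp}\mu$, and replace $K$ by $K\cap\mathcal H$.

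**Step 4: Gaussian Measures.** The measure $\mu$ has no atoms, since every point of $K$ lies in some $K-h$ with $h\neq0$. Suppose that it is not singular to a Gaussian measure $\gamma$. Then $\gamma$ is not a Dirac mass, and $m=\mu\wedge\gamma\ne0$. Let $h\ne0$ be a Cameron–Martin vector of $\gamma$. Since $m\ll\gamma$, translation of $m$ along $h$ is continuous in total variation. Thus $m(K-th)\to m(K)>0$ as $t\to0$, which contradicts Step 3. $\square$

### 3.3. Convergence of Couplings

From now on, $\mu$ is a log-concave measure on $\mathcal H$ with covariance $\mathbf A$, and $\nu$ has a finite second moment. We assume that $\mu$ is centered, since a translation changes the cost of every coupling by the same constant. We impose no condition on $\mathcal N(\mathbf A)$.

Let $\mathbf P$ be the orthogonal projection onto $\mathcal H_1=\overline{\mathcal R(\mathbf A)}$, and let $\nu_1=\mathbf P_\#\nu$. The measure $\mu$ is carried by $\mathcal H_1$ and is non-degenerate there. Corollary 3.3 provides a unique quadratic optimal plan from $\mu$ to $\nu_1$, induced by a map $T$. (If $\mathbf A=\mathbf 0$, take $T=0$.) Disintegrate $\mu$ along $T$ and $\nu$ along $\mathbf P$:
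$$
\mu=\int\mu^z\,\nu_1(\mathrm dz),\qquad\nu=\int\nu^z\,\nu_1(\mathrm dz).
$$
The canonical coupling is
$$
\pi_0:=\int\mu^z\otimes\nu^z\,\nu_1(\mathrm dz).\tag{3}
$$

**Theorem 3.5 (Selection Principle).** *Let $\mu$ be centered and log-concave on $\mathcal H$, and let $\nu$ have a finite second moment.*

1. *A coupling $(X,Y)$ is optimal for the quadratic cost if and only if $\mathbf PY=T(X)$ almost surely.*
2. *The EOT couplings satisfy $\mathcal W_2(\pi_\varepsilon,\pi_0)\to0$ as $\varepsilon\downarrow0$.*
3. *The optimal plan is unique if and only if, for $\nu_1$-almost every $z$, one of $\mu^z,\nu^z$ is a Dirac mass. Otherwise, $\pi_0$ is not an extreme point of the set of optimal plans, and it is not induced by a map in either direction.*
4. *If $\nu$ is also log-concave, some optimal plan is induced by a map from $\mu$ to $\nu$ or by a map from $\nu$ to $\mu$.*

*Proof.* **Step 1: Optimal Plans.** We have
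$$
\|X-Y\|^2=\|X-\mathbf PY\|^2+\|Y-\mathbf PY\|^2 .
$$
The last term has a fixed expectation, and every coupling of $\mu$ and $\nu_1$ extends to a coupling of $\mu$ and $\nu$. The first claim follows from the uniqueness of the optimal plan from $\mu$ to $\nu_1$.

**Step 2: Convergence of the Cost.** We use the block approximation of [10]. Take the partition of Lemma A.1 at a level $u>0$, with distortion $\sigma^2$ and entropy $H$. Starting from an optimal pair $(X,Y)$, resample $X$ from $\mu$ within its cell. The new coupling has mutual information at most $H$. Its expected inner product decreases by at most $\sigma(\mathbb E\|Y\|^2)^{1/2}$. Comparing it with $\pi_\varepsilon$ gives
$$
\int\|x-y\|^2\,\mathrm d\pi_\varepsilon-\mathcal W_2^2(\mu,\nu)\le C\sqrt{\omega_{\mathbf A}(u)\,\mathbb E\|Y\|^2}+C\varepsilon\,\frac{\omega_{\mathbf A}(u)}{u}.\tag{4}
$$
Let $\varepsilon\downarrow0$ and then $u\downarrow0$. Every weak cluster point of $\pi_\varepsilon$ is therefore optimal. By Step 1, the law $\pi_\varepsilon^1$ of $(X,\mathbf PY)$ under $\pi_\varepsilon$ converges weakly to $(\mathrm{id},T)_\#\mu$.

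**Step 3: Identification of the Limit.** The coupling $\pi_\varepsilon^1(\mathrm dx,\mathrm dz)\,\nu^z(\mathrm dy)$ has the same transport cost as $\pi_\varepsilon$. Its mutual information equals that of $\pi_\varepsilon^1$, which is no larger than that of $\pi_\varepsilon$. By uniqueness, it is $\pi_\varepsilon$.

For bounded continuous $f,g$, set $\bar g(z)=\int g\,\mathrm d\nu^z$. Then
$$
\int f(x)g(y)\,\mathrm d\pi_\varepsilon=\int f(x)\bar g(z)\,\mathrm d\pi^1_\varepsilon\ \longrightarrow\ \int f(x)\bar g(Tx)\,\mathrm d\mu=\int f(x)g(y)\,\mathrm d\pi_0 .
$$
To justify the limit, approximate $\bar g$ in $L^1(\nu_1)$ by bounded continuous functions; the second marginal of $\pi_\varepsilon^1$ is always $\nu_1$. Thus $\pi_\varepsilon\to\pi_0$ weakly. The second moments are constant, so the convergence holds in $\mathcal W_2$.

**Step 4: Uniqueness.** Conditioning on $z=T(X)=\mathbf PY$ decomposes every optimal plan into couplings of $\mu^z$ and $\nu^z$. If one of the two is a Dirac mass, their only coupling is the product. This proves sufficiency.

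Conversely, suppose that neither is a Dirac mass on a set of positive $\nu_1$-measure. Fix an injective Borel function $\chi:\mathcal H\to[0,1]$, and put
$$
r(x,y)=\Big(\chi(x)-\int\chi\,\mathrm d\mu^{Tx}\Big)\Big(\chi(y)-\int\chi\,\mathrm d\nu^{\mathbf Py}\Big).
$$
Then $|r|\le1$ and $\int r^2\,\mathrm d\pi_0>0$. Under $\pi_0$, the conditional means of $r$ given $X$ and given $Y$ both vanish. Hence $(1\pm r)\pi_0$ are distinct optimal plans with average $\pi_0$. A coupling carried by a graph is extreme in $\Pi(\mu,\nu)$, so the third claim follows.

**Step 5: Monge Solutions.** If $\nu$ is log-concave, Lemma A.2 leaves two cases. If almost every $\nu^z$ is a Dirac mass, then $Y$ is a function of $X$ under $\pi_0$.

Otherwise, almost every $\nu^z$ is atomless. Let $Y\sim\nu$, and evaluate the conditional distribution function of $\chi(Y)$ given $\mathbf PY$ at $\chi(Y)$. The result is a uniform variable $U$ that is independent of $\mathbf PY$ and is a function of $Y$. Let $\chi(X)$ be the $U$-quantile of $\chi_\#\mu^{\mathbf PY}$. This defines $X$ as a measurable function of $Y$, with $X\sim\mu$ and $T(X)=\mathbf PY$. The coupling is optimal by Step 1. $\square$

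For Gaussian marginals, (3) coincides with the canonical coupling of [26], since both are the limit of $\pi_\varepsilon$. Beyond that case, the covariances no longer determine whether the fibres are trivial.

**Example 3.1 (The Schur Complement Misses Nonlinear Dependence).** Let $\nu$ be centered with covariance $\mathbf B$. The Schur complement $\mathbf B/\mathbf A$ of [26] vanishes exactly when $\mathcal R(\mathbf B^{1/2})\cap\mathcal N(\mathbf A)=\{0\}$. This says that every linear functional of $Y$ is an $L^2$ limit of linear functionals of $\mathbf PY$. It forces almost every $\nu^z$ to be a Dirac mass, and for Gaussian $\nu$ the converse holds too.

The converse fails for log-concave $\nu$. Take an orthonormal basis $(e_k)_{k\ge0}$ with $\mathcal N(\mathbf A)=\mathbb Re_0$, and let
$$
Y=\xi e_0+\sum_{k\ge1}2^{-k}(U_k+\xi/k)\,e_k,
$$
where $\xi,U_1,U_2,\dots$ are independent and uniform on $[-1,1]$. Since $(1/k)\in\ell^2$, we have $e_0\in\mathcal R(\mathbf B^{1/2})$, so $\mathbf B/\mathbf A\ne\mathbf 0$. However, the Borel–Cantelli lemma gives
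$$
\xi=\limsup_{k\to\infty}k\big(2^k\langle Y,e_k\rangle-1\big)\quad\text{almost surely}.
$$
Thus $Y$ is a function of $\mathbf PY$.

### 3.4. Stability and Rates

Proposition 3.1 also has a quantitative consequence. Dilating either marginal only dilates the optimal plans, so we normalize
$$
\operatorname{tr}\mathbf A=1,\qquad\int e^{\|y\|}\,\nu(\mathrm dy)\le2.\tag{5}
$$
Every target with an exponential moment can be normalized in this way, including all bounded and all log-concave targets. As in the finite-dimensional theory [14], convexity converts an error in values into an error in gradients. Here, interpolation towards the cells of a partition takes the place of translation.

**Theorem 3.6 (Dimension-Free Stability).** *Let $\mu$ be centered and log-concave, and assume (5). Let $0<\eta\le1$, and let $(X,Y)$ be any coupling with $\mathbb E\|X-Y\|^2\le\mathcal W_2^2(\mu,\nu)+2\eta$. Then*
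$$
\mathbb E\,\|\mathbf A^{1/2}(Y-T(X))\|\le C\log(e/\eta)\sqrt{\omega_{\mathbf A}(\eta)} .
$$

*Proof.* Replacing $Y$ by $\mathbf PY$ changes neither the excess cost nor the left-hand side, so we may assume $\mathcal H=\mathcal H_1$. Put $\Delta=Y-T(X)$. Then $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|^2\le C$.

By Kantorovich duality [25, Theorem 5.10], there is a lower semicontinuous convex function $\phi$ with $\phi\in L^1(\mu)$, $\phi^*\in L^1(\nu)$, and $T(x)\in\partial\phi(x)$ for $\mu$-almost every $x$. The duality gap satisfies
$$
D:=\phi(X)+\phi^*(Y)-\langle X,Y\rangle\ge0,\qquad\mathbb ED=-\mathbb E\langle\Delta,X\rangle\le\eta .
$$

**Step 1: Moving Towards One Cell.** Take the partition of Lemma A.1 at level $u=\eta$. Fix a cell $Q$ of mass $p>0$. Let $z$ be its barycenter and $\sigma_Q^2$ the conditional mean of $\|x-z\|^2$ on it. For $\theta\in(0,1/2]$, set
$$
t=\frac{\theta}{1+\log(1/p)} .
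$$
Proposition 3.1 couples $X$ with a vector $X_1\sim\mu(\,\cdot\mid Q)$. We glue this coupling to $(X,Y)$. Write $\xi=X_1-X$ and $X_t=X+t\xi$. The law of $X_t$ is $\rho\mu$ with $\rho\le p^{-t}\le e^\theta$. In particular, $T(X_t)\in\partial\phi(X_t)$ almost surely.

By the definition of $\phi^*$ and by convexity,
$$
t\langle Y,\xi\rangle-D\le\phi(X_t)-\phi(X)\le t\langle T(X_t),\xi\rangle .
$$
Monotonicity of $\partial\phi$ gives $\langle T(X_t)-T(X),\xi\rangle\ge0$. Hence
$$
\langle\Delta,\xi\rangle_+\le\frac Dt+\langle T(X_t)-T(X),\xi\rangle.\tag{6}
$$

**Step 2: Cancellation.** Put $w(x)=\langle T(x),z-x\rangle$. Since $(1-t)\xi=X_1-X_t$,
$$
(1-t)\langle T(X_t)-T(X),\xi\rangle=w(X_t)-w(X)+\langle T(X_t)-T(X),X_1-z\rangle+t\langle T(X),\xi\rangle .
$$
By Cauchy–Schwarz and $\rho\le e^{1/2}$, the last two terms have expectation at most $C\sigma_Q+C\theta(1+\|z\|)$.

For the first two, note that $|\rho-1|\le1$ and
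$$
\int|\rho-1|\,\mathrm d\mu=2\int(\rho-1)_+\,\mathrm d\mu\le4\theta .
$$
The moment bounds for $X$ and for $T(X)\sim\nu$ give $\|w\|_{L^r(\mu)}\le Cr^2(1+\|z\|)$ for $r\ge1$. Hölder's inequality with $r=\log(e/\theta)$ yields
$$
\mathbb E[w(X_t)-w(X)]=\int w\,(\rho-1)\,\mathrm d\mu\le C(1+\|z\|)\,\theta\log^2(e/\theta).
$$
Substitute these bounds in (6). Replacing $\xi$ by $z-X$ on the left costs at most $C\sigma_Q$. Moreover, $\mathbb E\langle\Delta,z-X\rangle=\mathbb ED\ge0$, so the expected absolute value is at most twice the expected positive part. Therefore
$$
\mathbb E|\langle\Delta,z-X\rangle|\le C\Big[\frac{\eta\,(1+\log(1/p))}{\theta}+(1+\|z\|)\,\theta\log^2(e/\theta)+\sigma_Q\Big].\tag{7}
$$

**Step 3: Averaging Over Cells.** Let $X'\sim\mu$ be independent of $(X,Y)$. Average (7) with the weights $p$, and replace the barycenter of the cell of $X'$ by $X'$ itself. Since $\sum p\|z\|\le1$ and $\sum p\,\sigma_Q\le\sigma$,
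$$
\mathbb E|\langle\Delta,X'-X\rangle|\le C\Big[\frac{\eta(1+H)}{\theta}+\theta\log^2(e/\theta)+\sigma\Big].
$$
Write $\omega=\omega_{\mathbf A}(\eta)$ and $\ell=\log(e/\eta)$. From $\operatorname{tr}\mathbf A=1$ we get $\eta\log2\le\omega\le1$. Lemma A.1 then gives $\eta(1+H)\le C\omega$ and $\sigma\le C\sqrt\omega$. Choose $\theta=\sqrt\omega/(2\ell)$. Then $\log(e/\theta)\le C\ell$, and the right-hand side is at most $C\ell\sqrt\omega$.

Finally, condition on $(X,Y)$. The variable $\langle\Delta,X'-X\rangle$ is then log-concave with standard deviation $s=\|\mathbf A^{1/2}\Delta\|$. If $s>0$, its density is at most $1/s$, so its absolute value has mean at least $s/4$. This proves the theorem. $\square$

**Corollary 3.7 (Nonparametric Rates).** *Let $\mu$ be centered and log-concave, assume (5), and suppose that $a_k\le c_0k^{-\alpha}$ for some $\alpha>1$. With constants $C'$ depending only on $c_0$ and $\alpha$, the following hold.*

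1. *Let $\nu'$ be another target, with associated map $T'$, and suppose that $W:=\mathcal W_2(\nu,\nu')\in(0,1/2]$. Then*
$$
\int\|\mathbf A^{1/2}(T-T')\|\,\mathrm d\mu\le C'\,W^{\frac{\alpha-1}{2\alpha}}\log(e/W).
$$
2. *For $0<\varepsilon\le1$,*
$$
\int\|\mathbf A^{1/2}(y-T(x))\|\,\mathrm d\pi_\varepsilon\le C'\,\varepsilon^{\frac{(\alpha-1)^2}{2\alpha(\alpha+1)}}\log(e/\varepsilon).
$$

*Proof.* Comparing the sum with an integral gives $\omega_{\mathbf A}(u)\le C'u^{1-1/\alpha}$.

For the first claim, take an optimal pair $(X,Y')$ for $(\mu,\nu')$, and couple $Y\sim\nu$ optimally with $Y'$. Since $\mathbb E\|X\|^2=1$, the maximal expected inner products for the two targets differ by at most $W$. Also $\mathbb E\langle X,Y'-Y\rangle\le W$. Thus Theorem 3.6 applies to $(X,Y)$ with $\eta=2W$. It remains to note that $\mathbb E\|\mathbf A^{1/2}(Y-T'(X))\|\le W$.

For the second claim, take $u=\varepsilon^{2\alpha/(\alpha+1)}$ in (4). This permits $\eta=C'\varepsilon^{(\alpha-1)/(\alpha+1)}$ in Theorem 3.6. If this number exceeds $1$, the claim holds after enlarging $C'$, because the left-hand side is at most $C$. $\square$

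**Remark 3.1 (A Weight Is Necessary).** Suppose that $\mu$ is symmetric and $\mathbf A$ has infinite rank. Let $e_k$ be an eigenvector with $a_k>0$, and let $\nu$ be uniform on $\{\pm e_k/2\}$. The independent coupling has excess cost at most $\sqrt{a_k}$, which tends to zero, while $\mathbb E\|Y-T(X)\|=1/2$. No modulus that is uniform over targets can therefore hold in the unweighted norm.

## 4. Discussion

Log-concavity alone supplies the regularity that transport theory needs in infinite dimensions. The proof does not seek a fixed direction along which the measure is smooth, and Theorem 3.4 shows that there may be none. It lets the directions be random and controls their combined effect through one Jacobian inequality.

The same estimate gives the structure of degenerate transport problems, the entropic selection principle, and a stability bound governed by the covariance spectrum. Two quantitative questions remain. We do not know the optimal exponents in Corollary 3.7. We also obtain no rate for $\mathcal W_2(\pi_\varepsilon,\pi_0)$ itself, since the conditional laws $\nu^z$ of a general target depend only measurably on $z$.

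## Appendix A. Lemmas

**Lemma A.1 (Quantization).** *Let $X$ be a centered random vector in $\mathcal H$ with trace-class covariance $\mathbf A$, and let $u>0$. There is a countable Borel partition whose distortion and entropy satisfy*
$$
\sigma^2:=\mathbb E\big\|X-\mathbb E[X\mid\text{cell}]\big\|^2\le C\,\omega_{\mathbf A}(u),\qquad H:=\sum_Qp_Q\log\frac1{p_Q}\le C\,\frac{\omega_{\mathbf A}(u)}{u},
$$
*where $p_Q=\mathbb P(X\in Q)$.*

*Proof.* Let $(e_k)$ be an eigenbasis of $\mathbf A$. Partition according to the integers $n_k=\lfloor\langle X,e_k\rangle/\sqrt u\rfloor$, for the finitely many $k$ with $a_k>u$. Then
$$
\sigma^2\le\sum_k\min(a_k,u)\le\frac{\omega_{\mathbf A}(u)}{\log2}.
$$
The standard deviation of $n_k$ is at most $\sqrt{a_k/u}+1/2$. Add an independent uniform variable on $[0,1]$ and compare with a Gaussian of the same variance. This bounds the entropy of $n_k$ by
$$
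\tfrac12\log\big(2\pi e(\operatorname{Var}n_k+1/12)\big)\le C\log(1+a_k/u).
$$
Subadditivity of entropy gives the bound on $H$. $\square$

**Lemma A.2 (Zero–One Law for Fibres).** *Let $\nu$ be log-concave on $\mathcal H$, and let $(\nu^z)$ be its disintegration along an orthogonal projection $\mathbf P$. Either almost every $\nu^z$ is a Dirac mass, or almost every $\nu^z$ is atomless.*

*Proof.* Suppose that the first alternative fails. With $\chi:\mathcal H\to[0,1]$ injective and Borel, the function
$$
\tilde\chi(y)=\chi(y)-\int\chi\,\mathrm d\nu^{\mathbf Py}
$$
is nonzero on a set of positive measure. Normalize $\tilde\chi_+\nu$ and $\tilde\chi_-\nu$ to probability measures $\nu_+$ and $\nu_-$. These are mutually singular, are bounded by $M\nu$ for some $M$, and have the same image under $\mathbf P$.

**Step 1: A Constrained Interpolation.** We claim that Proposition 3.1, applied to $\nu$ and $\nu_\pm$, can be arranged so that $\mathbf PX_+=\mathbf PX_-$.

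In its proof, take the $L_n$ to be finite-rank orthogonal projections that increase to the identity and commute with $\mathbf P$. Following [11], use the Euclidean structure $\|\mathbf Px\|^2+\lambda\|x-\mathbf Px\|^2$ in Step 1. Take a weak cluster point as $\lambda\downarrow0$ before lifting. The density bound (2) survives this limit.

The cost differs from its projected part by $O(\lambda)$, and every coupling of the projected marginals lifts. Hence each limiting pair $(\mathbf PL_nX_0,\mathbf PL_nX_\pm)$ is an optimal coupling of its marginals. These marginals are the same for both signs. By Theorem 2.3, applied on the affine hull of the support of the first marginal, the optimal coupling is unique and is induced by a map. Therefore $\mathbf PL_nX_+=\mathbf PL_nX_-$. Passing to the limit in $n$ proves the claim.

**Step 2: Sets Meeting Each Fibre at Most Once Are Null.** Suppose that $\mathbf P$ is injective on a Borel set $F$ with $\nu(F)>0$. By inner regularity, we may take $F$ compact. Put $W_t^\pm=X_0+t(X_\pm-X_0)$, and let $F^r$ be the open $r$-neighborhood of $F$. By (2),
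$$
\mathbb P(X_0\in F,\ W_t^\pm\notin F)\le\mathbb P(t\|X_\pm-X_0\|\ge r)+M^t\nu(F^r\setminus F).
$$
Let $t\downarrow0$ and then $r\downarrow0$. It follows that, for small $t>0$, both $W_t^+$ and $W_t^-$ lie in $F$ with positive probability. They have the same projection. They are also distinct almost surely, because $\nu_+$ and $\nu_-$ are mutually singular. This contradicts the injectivity of $\mathbf P$ on $F$.

**Step 3: Atoms.** The set $\{y:\nu^{\mathbf Py}(\{y\})>0\}$ is Borel and meets each fibre in a countable set. By the Lusin–Novikov theorem, it is a countable union of Borel sets on which $\mathbf P$ is injective. It is null by Step 2, so almost every $\nu^z$ is atomless. $\square$
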